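# A SHORT PROOF OF ROSENBERG'S GLOBAL CONVERGENCE THEOREM FOR CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many methods for constrained minimization replace the given problem by an easier subproblem built at the current point, solve the subproblem, and move toward its solution. Full steps may fail from a poor starting point. Han [5] obtained global convergence for quadratic subproblems by choosing the step length through a line search on an exact penalty function.

Rosenberg (Theorem 6, [10]) extended this result to convex programs with general convex subproblems, assuming no differentiability. The program must have a strictly feasible point, a bounded feasible region, an objective that is bounded below, and a unique solution. Each subproblem must have a unique solution, and its defining functions must depend continuously on their data and have the correct subdifferentials at the current point. Its constraints must also underestimate the true ones and agree with them at that point. The iterates then converge to the solution for every sufficiently large penalty parameter, and one threshold serves for all starting points in a given compact set.

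The proof in [10] first shows that the penalty functions of a compact family of subproblems are uniformly exact. This uses Hogan's stability results for solutions and multipliers [6], the Karush-Kuhn-Tucker theorem, and subdifferential calculus. A Danskin-type formula then gives descent, and Zangwill's theory of closed point-to-set maps [13] gives convergence. Five theorems, three corollaries, and fourteen lemmas precede the main theorem, and twelve of the lemmas are stated without proof.

We know of no proof in this generality other than Rosenberg's. Later related work concerns different algorithms and hypotheses. Kiwiel [7] combines an exact penalty step with constraint linearizations for nonsmooth convex programs. Burke [2] and Burke and Engle [3] treat convex functions composed with smooth maps. Ochs, Fadili, and Brox [8] allow general convex models, with a Bregman proximal term and a uniform bound on the model error. Facchinei, Kungurtsev, Lampariello, and Scutari [4] allow nonconvex problems, with differentiable data and strongly convex subproblems. Like [10], they use continuity of the subproblem solution and boundedness of its multipliers.

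Here we prove Rosenberg's theorem, under exactly his hypotheses, from two short lemmas. The only outside results needed, beyond elementary analysis, are the continuity of finite convex functions and the Hahn-Banach theorem in $R^m$. The proof uses no multipliers, no exactness theorem, no continuity of solution maps, and no general convergence theorem. It also gives a formula for the threshold.

The saving comes from passing to the limit first, and from comparing subproblem solutions only with feasible points of the *original* program. These points are feasible for every subproblem, so the comparison survives the limit without any stability theory. It leaves one inequality, (3) below, at each cluster point. One substitution in this inequality shows that the cluster point is feasible, and a second shows that it is optimal.

The individual tools are classical. Moving toward a strictly feasible point is the device of Zangwill [12] and Robinson [9], and it is also used in [10]. The bound on the directional derivative of the penalty function follows the pattern of [2,5]. We also use the usual recession direction argument (Section 8, [11]) and the limit argument behind the closedness of exact line search (Lemma 5.1, [13]). Our contribution is the reduction of the theorem to (3).

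Sections 2 and 3 contain one lemma each, and Section 4 states and proves the theorem. In Section 5 we compare the two proofs and weaken three of the hypotheses.

## 2. The Penalty Function

Let $f_0,f_1,\ldots,f_p:R^m\to R$ be convex, and consider *convex program* $\mathcal C$:

$$\text{minimize } f_0(x)\quad\text{subject to } f_k(x)\le 0,\quad k=1,\ldots,p.$$

Write $F$ for its feasible region. For $\rho>0$, define the *violation* $v$ and the *penalty function* $\theta_\rho$ by

$$v(x)=\sum_{k=1}^p\max(0,f_k(x)),\qquad \theta_\rho(x)=f_0(x)+\rho\,v(x).$$

These functions are convex and finite on $R^m$, and every such function is continuous (Corollary 10.1.1, [11]). We use the Euclidean inner product and norm, and $\otimes$ closes a proof.

Program $\mathcal C$ is *superconsistent* if there are a point $a$ and a number $\delta>0$ with $f_k(a)\le-\delta$ for $k=1,\ldots,p$. In that case we fix $a$ and $\delta$ and put

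$$t(x)=\frac{v(x)}{\delta+v(x)},\qquad r(x)=(1-t(x))\,x+t(x)\,a.$$

The following lemma is known; compare [9] and Lemma 3.4 of [5].

**LEMMA 1.** Suppose $\mathcal C$ is superconsistent. Then $r(x)\in F$ for every $x$. If $F$ is also bounded, then $\{x\mid v(x)\le c\}$ is compact for every real $c$.

*Proof.* For $k\ge1$ we have $f_k(x)\le v(x)$, so convexity gives

$$f_k(r(x))\le(1-t(x))\,v(x)-t(x)\,\delta=0.$$

The level set is closed by continuity. It is bounded when $F$ is, because $x-a=(1+v(x)/\delta)\,(r(x)-a)$. $\otimes$

## 3. Directional Derivatives

Let $f:R^m\to R$ be convex. Its *subdifferential* at $y$ is

$$\partial f(y)=\{x^*\mid \langle x^*,u\rangle\le f(y+u)-f(y)\text{ for all }u\}.$$

The quotient $(f(y+\alpha d)-f(y))/\alpha$ is nondecreasing in $\alpha\ne0$. As $\alpha\downarrow0$ it therefore has a finite limit $D_df(y)$, the *directional derivative*, and $D_df(y)\le f(y+d)-f(y)$.

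The next lemma is a form of the classical relation between these two notions (Theorem 23.4, [11]). We include the standard proof. It uses the Hahn-Banach theorem [1]: if $\varphi:R^m\to R$ is convex and positively homogeneous, then a linear function majorized by $\varphi$ on a subspace extends to a linear function majorized by $\varphi$ on $R^m$.

**LEMMA 2.** Let $f,g:R^m\to R$ be convex, with $\partial f(y)=\partial g(y)$. Then $D_df(y)\le g(y+d)-g(y)$ for every $d$.

*Proof.* The function $\varphi(u)=D_uf(y)$ is positively homogeneous, and it is convex as a pointwise limit of convex functions. Since $\varphi(d)+\varphi(-d)\ge0$, it majorizes the linear function $\alpha d\mapsto\alpha\varphi(d)$ on the span of $d$. Hence some $x^*$ satisfies $\langle x^*,d\rangle=\varphi(d)$ and

$$\langle x^*,u\rangle\le\varphi(u)\le f(y+u)-f(y)\quad\text{for all }u.$$

Thus $x^*\in\partial f(y)=\partial g(y)$, and so $\varphi(d)=\langle x^*,d\rangle\le g(y+d)-g(y)$. $\otimes$

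## 4. The Global Convergence Theorem

Let $T\subset R^m$ and $W\subset R^q$ be nonempty and compact. The set $T$ contains the starting points, and $W$ contains any auxiliary data, such as Hessian approximations. When there are no such data (the case $q=0$ of [10]), take $W$ to be a single point.

Given $\bar f_0,\ldots,\bar f_p:R^m\times R^m\times R^q\to R$, *subproblem* $\bar{\mathcal C}(y,w)$ is

$$\underset{x}{\text{minimize }}\ \bar f_0(x,y,w)\quad\text{subject to } \bar f_k(x,y,w)\le0,\quad k=1,\ldots,p.$$

**Algorithm $\mathcal A$.** Choose $\rho>0$, $\beta>0$, and $x_0\in T$. For $i=0,1,2,\ldots$:

1) pick any $w_i\in W$, and let $z_i$ be a solution of $\bar{\mathcal C}(x_i,w_i)$;

2) let $x_{i+1}$ minimize $\theta_\rho$ on the segment $\{x_i+\alpha(z_i-x_i)\mid 0\le\alpha\le\beta\}$;

3) stop if $x_{i+1}=x_i$.

**THEOREM 1** (Rosenberg). Let $\mathcal C$ be superconsistent, with $F$ bounded, $f_0$ bounded below, and a unique solution $z$. Assume that

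i) for $k=0,\ldots,p$, the function $\bar f_k$ is jointly continuous, and is convex in its first argument;

ii) for $k=0,\ldots,p$ and all $y,w$, the subdifferential of $\bar f_k(\cdot,y,w)$ at $y$ is $\partial f_k(y)$;

iii) for $k=1,\ldots,p$ and all $x,y,w$, we have $\bar f_k(x,y,w)\le f_k(x)$, with equality when $x=y$;

iv) $\bar{\mathcal C}(y,w)$ has a unique solution for every $(y,w)\in R^m\times W$.

Then there is a $\rho_0>0$ such that, for all $\rho\ge\rho_0$, $\beta>0$, and $x_0\in T$, every run of Algorithm $\mathcal A$ either stops at $z$ or satisfies $\lim_{i\to\infty}x_i=z$.

*Proof.* **Step 1: the threshold.** Adding a constant to $f_0$ affects neither the hypotheses nor the iterates, so assume $f_0\ge0$. Let $c=\max_{x\in T}\theta_1(x)$ and $Y=\{x\mid v(x)\le c\}$. The set $Y$ contains $a$, and it is compact by Lemma 1. Define

$$M=\max_{(y,w)\in Y\times W}\big[\bar f_0(a,y,w)-\bar f_0(y,y,w)\big]\ge0,\qquad \rho_0=1+\frac M\delta .$$

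Fix $\rho\ge\rho_0$ and a run of the algorithm. If the run stops, repeat its last iteration forever. In either case we must show that $x_i\to z$, and for all $i$ we have

$$\theta_\rho(x_{i+1})\le\theta_\rho(x_i+\alpha(z_i-x_i)),\qquad 0\le\alpha\le\beta. \tag{1}$$

Taking $\alpha=0$ shows that $\theta_\rho(x_i)$ is nonincreasing. Since $f_0\ge0$ and $\rho\ge1$,

$$\rho\,v(x_i)\le\theta_\rho(x_i)\le\theta_\rho(x_0)\le\rho\,\theta_1(x_0)\le\rho\,c.$$

Thus $\{x_i\}$ lies in the compact set $Y$, and it suffices to show that each cluster point $y$ equals $z$.

From now on, let $i$ run through a subsequence on which $s_i=(x_i,w_i)$ converges to $s=(y,w)\in Y\times W$. Write $g_k=\bar f_k(\cdot,s)$. By iii), every point of $F$ is feasible for every subproblem. Hence

$$\bar f_k(z_i,s_i)\le0\quad(k\ge1),\qquad \bar f_0(z_i,s_i)\le\bar f_0(u,s_i)\quad(u\in F). \tag{2}$$

**Step 2: the points $z_i$ are bounded.** Otherwise, on a further subsequence, $\tau_i=1/\|z_i\|\to0$ and $\tau_iz_i\to e$ with $\|e\|=1$. By (2) with $u=a$, the numbers $\bar f_k(z_i,s_i)$, $k=0,\ldots,p$, have a common upper bound $b$. Let $\zeta$ solve $\bar{\mathcal C}(s)$. Once $\tau_i\le1$, convexity gives

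$$\bar f_k\big((1-\tau_i)\zeta+\tau_iz_i,\ s_i\big)\le(1-\tau_i)\,\bar f_k(\zeta,s_i)+\tau_ib .$$

In the limit, $g_k(\zeta+e)\le g_k(\zeta)$ for $k=0,\ldots,p$. So $\zeta+e$ also solves $\bar{\mathcal C}(s)$, contrary to iv).

**Step 3: the limiting inequality.** Refine the subsequence so that $z_i$ converges, and call its limit $y+d$. By monotonicity and continuity, $\theta_\rho(y)\le\theta_\rho(x_{i+1})$ for all $i$. Passing to the limit in (1) therefore gives $\theta_\rho(y)\le\theta_\rho(y+\alpha d)$ for $0\le\alpha\le\beta$, whence

$$0\le D_df_0(y)+\rho\,D_dv(y).$$

Passing to the limit in (2) gives $g_k(y+d)\le0$ for $k\ge1$, and $g_0(y+d)\le g_0(u)$ for $u\in F$. By Lemma 2, ii), and iii), it follows that

$$D_df_0(y)\le g_0(u)-g_0(y)\quad(u\in F),\qquad D_df_k(y)\le-g_k(y)=-f_k(y)\quad(k\ge1).$$

The second estimate says that $f_k(y+\alpha d)\le(1-\alpha)f_k(y)+o(\alpha)$ as $\alpha\downarrow0$. Taking positive parts and summing, we get $v(y+\alpha d)\le(1-\alpha)v(y)+o(\alpha)$, that is, $D_dv(y)\le-v(y)$. Therefore

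$$\rho\,v(y)\le g_0(u)-g_0(y)\qquad\text{for every }u\in F. \tag{3}$$

**Step 4: two substitutions.** First put $u=r(y)$ in (3), as Lemma 1 permits. By the convexity of $g_0$,

$$\rho\,v(y)\le t(y)\,\big(g_0(a)-g_0(y)\big)\le t(y)\,M\le\frac M\delta\,v(y).$$

Since $\rho>M/\delta$, we have $v(y)=0$, so $y\in F$.

We may now put $u=y+\alpha(z-y)$ in (3), for $0<\alpha\le1$. Divide by $\alpha$, let $\alpha\downarrow0$, and apply Lemma 2 with $f=g_0$ and $g=f_0$. This gives

$$0\le D_{z-y}\,g_0(y)\le f_0(z)-f_0(y).$$

Thus $y$ solves $\mathcal C$, and so $y=z$. $\otimes$

## 5. Concluding Remarks

The proof never shows that an individual step decreases $\theta_\rho$ strictly, that $z$ minimizes $\theta_\rho$, or that $y+d$ solves the limiting subproblem. Facts of these three kinds account for most of the work in [10]. The first substitution in Step 4 takes the place of the exact penalty theory in Sections 2 and 3 of that report. Taking positive parts in Step 3 takes the place of its Section 4. Step 2 and the limits in (1) and (2) take the place of the theory of point-to-set maps. Rosenberg's intermediate results have their own interest, and we have neither used nor reproved his exactness theorems.

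Small changes to the argument allow weaker hypotheses.

**COROLLARY 1.1.** Let $\mathcal C$ be superconsistent, with $F$ bounded. Assume i), ii), and iii), and suppose that $\bar{\mathcal C}(y,w)$ has a nonempty and bounded solution set for every $(y,w)\in R^m\times W$. Then there is a $\rho_0>0$ such that, for all $\rho\ge\rho_0$, $\beta>0$, and $x_0\in T$, every run of Algorithm $\mathcal A$ either stops at a solution of $\mathcal C$ or generates a bounded sequence whose cluster points all solve $\mathcal C$.

*Proof.* Since $F$ is nonempty and compact, $\mathcal C$ has a solution $z$. Add a constant to $f_0$ so that $f_0(z)=0$, and let $\lambda=f_0(a)/\delta\ge0$. By Lemma 1 and convexity,

$$0\le f_0(r(x))\le(1-t(x))\,f_0(x)+t(x)\,f_0(a)=(1-t(x))\,\theta_\lambda(x).$$

Hence $\theta_\lambda=f_0+\lambda v$ is nonnegative everywhere.

In Step 1, take $c=\max_{x\in T}\theta_{\lambda+1}(x)$, define $Y$ and $M$ from this $c$, and let $\rho_0=\lambda+1+M/\delta$. For $\rho\ge\rho_0$ we have

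$$(\rho-\lambda)\,v(x_i)\le\theta_\rho(x_i)\le\theta_\rho(x_0)\le(\rho-\lambda)\,\theta_{\lambda+1}(x_0),$$

so again $x_i\in Y$.

In Step 2, choose $\zeta$ to maximize $\langle e,\cdot\rangle$ over the compact solution set of $\bar{\mathcal C}(s)$. The conclusion that $\zeta+e$ is a solution is again a contradiction. Steps 3 and 4 then show, as before, that every cluster point solves $\mathcal C$. $\otimes$

In particular, Theorem 1 holds without the lower bound on $f_0$, so the replacement of $f_0$ by $\exp(f_0)$ suggested in [10] is unnecessary.

## ABSTRACT

Rosenberg's algorithm alternates between a convex subproblem and a line search on a penalty function. It converges for all sufficiently large penalty parameters when the convex program is superconsistent and has a bounded feasible region, an objective bounded below, and a unique solution. The subproblems must be uniquely solvable and defined by jointly continuous functions with the correct subdifferentials at the current point, and their constraints must underestimate the true ones and agree with them there. We give a short, self-contained proof under the same hypotheses, with an explicit penalty threshold. It uses no Lagrange multipliers, exactness theorems, or continuity of solution maps. Feasibility and optimality of each cluster point follow from two substitutions in a single inequality.
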